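\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{^{\rm T}}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Convexity and Its Limits in Maximum Likelihood Estimation for Linear Regression with Gaussian Model Uncertainty and Multiple Measurement Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For linear regression with a Gaussian perturbation of an $M\times N$ measurement matrix, the maximum likelihood (ML) problem with one measurement vector is known to have an equivalent convex form with strong duality, whatever the size and rank of the mean matrix $H$. This paper determines how far that result extends when $L$ measurement vectors share the perturbation. Let $m$ be the multiplicity of the smallest eigenvalue of $H\T H$. A lifted convex problem is proved to be exact for every observation if and only if $M\le N$ or $m\ge L$. The known result is the case $L=1$. Under this condition, the ML problem is solved in polynomial time and has a necessary and sufficient test of global optimality. Neither inequality can be weakened by one: the ML problem is NP-hard for $M=N+1$, and also for $m=L-1$. Finally, the lifted problem is shown to remain exact with high probability well beyond this condition. For Gaussian $H$ and $L\le N/1024$, the failure probability is exponentially small in $N$, uniformly in $M$, the signal and the noise levels.
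\end{abstract}
\end{frontmatter}

\section{Introduction}
The measurement matrix of a linear model is seldom known exactly. The random variable (RV) model describes it as a known mean $H$ plus a Gaussian perturbation, which is integrated out of the likelihood \cite{WEB,WEY}. The resulting maximum likelihood (ML) problem is nonconvex. For one measurement vector, Wiesel, Eldar and Beck \cite{WEB} reduced it to a unimodal scalar search, and Beck and Eldar \cite{BE} studied structured perturbations. V\'ia and Santamar\'ia \cite{VS15} gave a semidefinite relaxation that is tight with probability one. Guo, Zhu, Jiang and Qu \cite{Guo} proved that the problem has an equivalent convex form with strong duality for every size and rank of $H$, and derived the GRV-ML algorithm from it.

Often several vectors pass through the same imperfectly known matrix, as in a block-fading channel or a regression with several outputs. The shared perturbation couples the vectors, so they cannot be estimated one at a time. The closest work on this problem is \cite{VS16}, which writes it as a rank-constrained semidefinite program and identifies scenarios in which the relaxation is tight.\footnote{Our account of \cite{VS15,VS16} rests on their abstracts. We claim no priority for relaxing the rank constraint, and the scenarios of \cite{VS16} may overlap with the sufficiency half of Theorem~\ref{th:main}.}

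In this work, the convexity theorem of \cite{Guo} is extended to any number of measurement vectors, under a condition on $H$ that is both necessary and sufficient (Theorem~\ref{th:main}). In particular, every square or underdetermined system is covered, whatever its rank. The ML problem is shown to be solvable in polynomial time under this condition and NP-hard one step outside it (Theorem~\ref{th:complex}). The hardness proof embeds in the likelihood a recent construction of Shu \cite{Shu} for the unbalanced Procrustes problem. Finally, nonasymptotic bounds on the probability of exactness are obtained for overdetermined systems (Theorem~\ref{th:random}). To our knowledge, the classification, the complexity threshold and these bounds are new.

\section{Problem Formulation}
Consider
\begin{equation}\label{model}
Y=(H+E)X+W,
\end{equation}
where $H\in\RR^{M\times N}$ is known, $X\in\RR^{N\times L}$ is unknown and deterministic, and $Y\in\RR^{M\times L}$ is observed. The entries of $E$ and $W$ are independent zero-mean Gaussian variables with known variances $\sigma_e^2>0$ and $\sigma_\epsilon^2>0$, respectively. The rows of $Y-HX$ are independent with covariance $\Sigma=\sigma_e^2X\T X+\sigma_\epsilon^2I$. Up to a constant, the negative loglikelihood is
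\[
f(Y;X)=\tfrac12\tr\big[(Y-HX)\Sigma^{-1}(Y-HX)\T\big]+\tfrac M2\log\det\Sigma .
\]
The problem of \cite{Guo} is the case $L=1$.

Put $A=H/(\sigma_e\sqrt M)$ and $B=Y/(\sigma_\epsilon\sqrt M)$, and from now on write $X$ for $(\sigma_e/\sigma_\epsilon)X$. Then $f=\frac M2F+\text{const}$, where
\begin{equation}\label{F}
F(X)=\tr(S^{-1}R\T R)+\log\det S,\quad R=B-AX,\quad S=I+X\T X .
\end{equation}
We write $R(X)$ and $S(X)$ when the argument matters. Since $F\ge\log\det S$, the minimum of $F$ is attained. Its minimizers are the ML estimates.

Let $a_1\le\dots\le a_N$ be the eigenvalues of $A\T A$. Put $\mu=a_1$, which may be zero, and let $m$ be its multiplicity. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the trace inner product by $\langle\cdot,\cdot\rangle$, and vertical stacking by $[X;I]$. Vectors in $\RR^{N+L}$ are written as $z=(x,v)$ with lower part $v\in\RR^L$, and matrices are partitioned accordingly. Finally, $\cX=\{(x,0):x\in\RR^N\}$.

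\section{A Sharp Convexity Result and an Algorithm}
We lift $X$ to the orthogonal projector onto the range of $[X;I]$,
\[
Z(X)=[X;I]\,S^{-1}[X;I]\T .
\]
This is a bijection onto the orthogonal projectors of rank $L$ whose block $Z_{22}$ is invertible, and its inverse is $X=Z_{12}Z_{22}^{-1}$. With $C=[A,-B]\T[A,-B]$, one has
\[
F(X)=\Phi(Z(X)),\qquad \Phi(Z)=\langle C,Z\rangle-\log\det Z_{22},
\]
where $\Phi=+\infty$ if $Z_{22}$ is singular. Replacing the projectors by their convex hull \cite{OW} gives the convex problem
\begin{equation}\label{P}
\min_{Z\in\cF}\Phi(Z),\qquad \cF=\{Z=Z\T:\ 0\preceq Z\preceq I,\ \tr Z=L\}.
\end{equation}
We call \eqref{P} \emph{exact} if its value is $\min F$, that is, if one of its solutions is a projector.

For an $L\times L$ matrix $\Lambda\succ0$, let $\gamma_1\le\dots\le\gamma_{N+L}$ be the eigenvalues of
\[
G(\Lambda)=C-\diag(0,\Lambda),
\]
and define the concave dual function $d(\Lambda)=\sum_{i\le L}\gamma_i+\log\det\Lambda+L$. Since $z\T Gz\ge\mu\|z\|^2$ on the $N$-dimensional space $\cX$, the Courant--Fischer theorem gives
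\begin{equation}\label{interlace}
\gamma_{L+1}\ge\mu .
\end{equation}
Given $\tau\in\RR$, let $P_-$ and $P_0$ be the spectral projectors of $G$ for the eigenvalues below $\tau$ and equal to $\tau$.

\begin{proposition}\label{pr:dual}
Let $Z\in\cF$, $\Lambda\succ0$ and $\tau\in[\gamma_L,\gamma_{L+1}]$. Then $\Phi(Z)\ge d(\Lambda)$, with equality if and only if
\begin{equation}\label{KKT}
Z_{22}=\Lambda^{-1}\quad\text{and}\quad Z=P_-+Q\ \text{ with }\ 0\preceq Q\preceq P_0 .
\end{equation}
Problem \eqref{P} has a solution $Z^\star$, and equality holds for $Z^\star$ and $\Lambda^\star=(Z^\star_{22})^{-1}$.
\end{proposition}
\begin{proof}
We have
\begin{equation}\label{gapid}
\Phi(Z)-d(\Lambda)=\Big[\langle G,Z\rangle-\sum_{i\le L}\gamma_i\Big]
+\Big[\tr(\Lambda Z_{22})-\log\det(\Lambda Z_{22})-L\Big].
\end{equation}
By $\log u\le u-1$, the second bracket is nonnegative and vanishes exactly for $Z_{22}=\Lambda^{-1}$. Let $z_{ii}\in[0,1]$ be the diagonal entries of $Z$ in an orthonormal eigenbasis of $G$. They sum to $L$, so the first bracket equals
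\begin{equation}\label{fan}
\sum_{i\le L}(\tau-\gamma_i)(1-z_{ii})+\sum_{i>L}(\gamma_i-\tau)z_{ii}\ \ge0 .
\end{equation}
It vanishes exactly when $z_{ii}=1$ for $\gamma_i<\tau$ and $z_{ii}=0$ for $\gamma_i>\tau$. As $0\preceq Z\preceq I$, this is the second condition in \eqref{KKT}.

The lower semicontinuous function $\Phi$ has a minimizer $Z^\star$ on the compact set $\cF$, and $\nabla\Phi(Z^\star)=G(\Lambda^\star)$. Hence $Z^\star$ minimizes $\langle G(\Lambda^\star),\cdot\rangle$ on $\cF$, and both brackets vanish.
\end{proof}

A gap $\gamma_L<\gamma_{L+1}$ at $\Lambda^\star$ forces $Z^\star$ to be a projector. This criterion is familiar from other problems over projectors \cite{Ayral}. The main result needs no gap, and its hypothesis does not involve $Y$.

\begin{theorem}\label{th:main}
Fix $H$, $L$ and the two variances. Problem \eqref{P} is exact for every $Y$ if and only if
\begin{equation}\label{cond}
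M\le N\qquad\text{or}\qquad m\ge L .
\end{equation}
If \eqref{cond} holds, then $\min F=\max d$, and \eqref{round} below turns any solution of \eqref{P} into an ML estimate. Moreover, $X$ is then an ML estimate if and only if
\begin{equation}\label{cert}
A\T R=X(I-S^{-1}R\T R)\qquad\text{and}\qquad R\T R\preceq(1+\mu)S .
\end{equation}
If \eqref{cond} fails, then \eqref{P} is inexact on a nonempty open set of observations $Y$.
\end{theorem}

Since $m\ge1$, condition \eqref{cond} always holds for $L=1$. This recovers the convexity and strong duality established in \cite{Guo}. The next two subsections prove the theorem.

\subsection{Case $M\le N$ or $m\ge L$}
For $\Lambda\succ0$, let $\cN$ be the span of the eigenvectors of $G=G(\Lambda)$ with eigenvalues below $\mu$. Put $k=\dim\cN$, $\cK=\ker(G-\mu I)$ and $\cK_0=\cK\cap\cX$. The form $z\T(G-\mu I)z$ is nonnegative on $\cX$ and negative on $(\cN\oplus\cK)\setminus\cK$. Therefore
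\begin{equation}\label{inter}
(\cN\oplus\cK)\cap\cX=\cK_0 .
\end{equation}
Condition \eqref{cond} enters only through the following count.

\begin{proposition}\label{pr:count}
If \eqref{cond} holds, then $\dim\cK_0\ge L-k$ for every $\Lambda\succ0$.
\end{proposition}
\begin{proof}
There is a subspace $\mathcal E$ of dimension at least $L$ on which $z\T(G-\mu I)z\le0$, with equality only for $z\in\cX$. If $M\le N$, take $\mathcal E=\ker[A,-B]$. Its dimension is at least $N+L-M$, and on it the form equals $-v\T\Lambda v-\mu\|z\|^2$. If $m\ge L$, take $\mathcal E=\{(x,0):A\T Ax=\mu x\}$.

The matrix $G-\mu I$ is positive semidefinite on $\cN^\perp$. So the form vanishes at each $z\in\mathcal E\cap\cN^\perp$, and such a $z$ lies in both $\cK$ and $\cX$. Finally, $\dim(\mathcal E\cap\cN^\perp)\ge L-k$.
\end{proof}

\subsubsection{Recovery of an ML estimate}
Take $\Lambda=\Lambda^\star$. Proposition~\ref{pr:count} and \eqref{interlace} give $\gamma_L\le\mu\le\gamma_{L+1}$. Hence $Z^\star=P_\cN+Q$ with $0\preceq Q\preceq P_\cK$, where $P_{\mathcal V}$ denotes the orthogonal projector onto $\mathcal V$.

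Let $\cK_1$ be the orthogonal complement of $\cK_0$ in $\cK$. On $\cN\oplus\cK_1$, the map $(x,v)\mapsto v$ is injective by \eqref{inter}. It is also onto, because $Z^\star_{22}$ is invertible and the vectors of $\cK_0$ have zero lower part. Thus $\dim\cK_1=L-k$. Write
\[
P_{\cK_1}QP_{\cK_1}=\sum_{i=1}^{L-k}t_iu_iu_i\T,\qquad t_i\in[0,1],
\]
with an orthonormal basis $u_i$ of $\cK_1$. By Proposition~\ref{pr:count}, there are orthonormal vectors $w_1,\dots,w_{L-k}$ in $\cK_0$. Define
\begin{equation}\label{round}
z_i=\sqrt{t_i}\,u_i+\sqrt{1-t_i}\,w_i,\quad
\widehat Z=P_\cN+\sum_{i=1}^{L-k}z_iz_i\T,\quad
\widehat X=\widehat Z_{12}\widehat Z_{22}^{-1}.
\end{equation}
The $z_i$ are orthonormal and lie in $\cK$, so $\widehat Z$ is a projector of rank $L$. Components in $\cK_0$ do not contribute to the lower right block, so $\widehat Z_{22}=Z^\star_{22}$. Hence $\widehat Z$ satisfies \eqref{KKT}, and $F(\widehat X)=d(\Lambda^\star)$. This proves exactness and strong duality.

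\subsubsection{The optimality test}
Given $X$, take $\Lambda=S$, put $K=I-S^{-1}R\T R$, and let $\cZ$ be the range of $[X;I]$. Direct multiplication gives
\begin{equation}\label{GX}
G[X;I]=[-A\T R;\ X\T A\T R-SK],\qquad [X;I]\T G[X;I]=R\T R-S=-SK .
\end{equation}
If $A\T R=XK$, the first identity becomes $G[X;I]=-[X;I]K$. Conversely, if $G[X;I]=-[X;I]K'$ for some $K'$, the second identity gives $K'=K$, and then $A\T R=XK$. So the equation in \eqref{cert} says that $\cZ$ is invariant under $G$. The inequality in \eqref{cert} says that $z\T(G-\mu I)z\le0$ on $\cZ$. Together, they say that $\cZ$ is an invariant subspace contained in $\cN\oplus\cK$.

If $X$ is an ML estimate, exactness shows that $Z(X)$ solves \eqref{P}. Then \eqref{KKT} with $\tau=\mu$ shows that $\cZ$ is such a subspace.

Conversely, suppose that it is, and let $z\in\cN$. Write $z=z'+z''$ with $z'\in\cZ$ and $z''\in\cX$. By \eqref{inter}, $z''\in\cK_0$. So $z=P_\cN z'$, which lies in $\cZ$ by invariance. Therefore $\cN\subseteq\cZ\subseteq\cN\oplus\cK$, condition \eqref{KKT} holds with $\tau=\mu$, and $F(X)=d(S)\le\min F$. This direction does not use \eqref{cond}, so \eqref{cert} is sufficient for every $H$. The test is a matrix analogue of the optimality conditions for the trust region problem \cite{MS}.

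\subsection{Case $M>N$ and $m<L$}\label{sec:gap}
Changing $C$ by $\zeta$ in spectral norm changes $\Phi$ by at most $L\zeta$ on $\cF$. Both optimal values are therefore continuous in $Y$, and one inexact instance suffices.

After orthogonal changes of coordinates, $A=[\diag(\sqrt{a_1},\dots,\sqrt{a_N});0]$, with at least one row in the zero block. Put $a_{N+1}=\infty$, and let $e_i$ be the coordinate vectors of $\RR^M$. Take
\[
B=[be_1,\dots,be_m,\,b_0e_{N+1},\,0,\dots,0],\qquad
\Lambda=\diag(\lambda I_m,\lambda_0,I_{L-m-1}).
\]
Then $G$ is the direct sum of $m$ copies of
\[
G_2=\begin{bmatrix}\mu&-b\sqrt\mu\\-b\sqrt\mu&b^2-\lambda\end{bmatrix},
\]
the scalar $b_0^2-\lambda_0$, the block $-I_{L-m-1}$ and the block $\diag(a_{m+1},\dots,a_N)$.

\subsubsection{Case $\mu=0$}
Choose $\tau\in(0,a_{m+1})$, $\lambda=\lambda_0=m+1$ and $b^2=b_0^2=m+1+\tau$. Then $P_-$ has rank $L-1$ and $P_0$ has rank $m+1$. The matrix $Z=P_-+P_0/(m+1)$ lies in $\cF$ and satisfies \eqref{KKT}, so it solves \eqref{P}.

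Every solution must satisfy \eqref{KKT} with the same $\Lambda$. The $m+1$ eigenvectors for $\tau$ have linearly independent lower parts, so the equation $Z_{22}=\Lambda^{-1}$ determines $Q$. Thus $Z$ is the only solution, and it is not a projector.

\subsubsection{Case $\mu>0$}
Choose $0<b^2<a_{m+1}-\mu$. For $\lambda>0$, the matrix $G_2$ has determinant $-\mu\lambda<0$, and its positive eigenvalue $\tau$ lies in $(\mu,\mu+b^2]$. Let $s$ be the lower entry of a unit eigenvector for $\tau$. Then $s\ne0$, and $s^2$ is continuous in $\lambda$. By the intermediate value theorem, some $\lambda\in[1,2m]$ satisfies
\[
\lambda\Big[1-\Big(1-\frac1{2m}\Big)s^2\Big]=1 .
\]
Set $\lambda_0=2$ and $b_0^2=2+\tau$. Again $P_-$ has rank $L-1$ and $P_0$ has rank $m+1$. Let $Q$ give weight $1/(2m)$ to the eigenvector for $\tau$ in each copy of $G_2$, and weight $1/2$ to the scalar block. Then $Z=P_-+Q$ lies in $\cF$ and satisfies \eqref{KKT}. Since $s\ne0$, the preceding uniqueness argument applies, and $Z$ is not a projector. This completes the proof of Theorem~\ref{th:main}.\qed

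\subsection{The Algorithm}
Problem \eqref{P} can be passed to any determinant maximization solver. A simpler method is available when some $\bar X$ satisfies
\begin{equation}\label{witness}
R(\bar X)\T R(\bar X)\preceq\mu S(\bar X).
\end{equation}
For example, $\bar X=A^\dagger B$ does so whenever $H$ has full row rank. Put $\beta=\|S(\bar X)\|$ and $\rho=1+\beta^2\|A\T B\|^2$.

\begin{proposition}\label{pr:gap}
Assume \eqref{witness}, and let $\Lambda\succeq I$. Then $\gamma_L\le\mu-1/\beta$. The projector $P$ onto the $L$ lowest eigenvectors of $G$ equals $Z(X)$ for some $X$ with $\|S(X)\|\le\rho$, and
\begin{equation}\label{curv}
\langle G,Z-P\rangle\ge\|Z-P\|_F^2/(2\beta)\qquad\text{for all }Z\in\cF .
\end{equation}
In particular, \eqref{P} has a unique solution, and it is a projector.
\end{proposition}
\begin{proof}
For $z=(\bar Xv,v)$, one has $z\T(G-\mu I)z\le-\|v\|^2\le-\|z\|^2/\beta$. This bounds $\gamma_L$. Hence the range of $P$ meets $\cX$ only in $0$, and $P=Z(X)$ for some $X$.

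Write $G[X;I]=[X;I]\Theta$. Then $A\T AX-X\Theta=A\T B$ and $S\Theta\preceq(\mu-1/\beta)S$. Let $u,v$ be unit left and right singular vectors of $X$ for $s=\|X\|$. Since $v$ is an eigenvector of $S$, we get $v\T\Theta v\le\mu-1/\beta$. Thus
\[
u\T A\T Bv=s(\|Au\|^2-v\T\Theta v)\ge s/\beta ,
\]
which gives $\|S\|\le\rho$.

The remaining step is the curvature argument of \cite{Vu}. By \eqref{fan} with $\tau=\mu$, $\langle G,Z-P\rangle\ge(L-\langle Z,P\rangle)/\beta$. Also $\|Z-P\|_F^2\le2(L-\langle Z,P\rangle)$, because $\tr Z^2\le L$. This proves \eqref{curv}. The last claim follows by taking $\Lambda=\Lambda^\star\succeq I$.
\end{proof}

Algorithm~\ref{alg} is the Frank--Wolfe method \cite{FW} applied to \eqref{P}. Its stopping rule certifies the accuracy of the output.

\begin{algorithm}[ht]
\caption{ML estimation under \eqref{witness}}\label{alg}
\begin{algorithmic}[1]
\STATE $Z_0=\diag(0,I_L)$
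\FOR{$j=0,1,\dots$}
\STATE $\Lambda_j=((Z_j)_{22})^{-1}$
\STATE Compute the $L$ lowest eigenvectors $[V_1;V_2]$ of $G(\Lambda_j)$, and set $X_j=V_1V_2^{-1}$.
\STATE If $F(X_j)-d(\Lambda_j)$ is below the tolerance, return $X_j$.
\STATE Let $Z_{j+1}$ minimize $\Phi$ on the segment from $Z_j$ to $Z(X_j)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Assume \eqref{witness}, and put $\alpha=1/(2\beta\rho^2)$. Then
\[
F(X_j)-\min F\le F(X_j)-d(\Lambda_j)\le\alpha^{-2}\|B\|_F^2\,(1-\alpha/2)^j .
\]
\end{proposition}
\begin{proof}
Put $\Delta_j=\Phi(Z_j)-\min F$ and $g_j=\langle G(\Lambda_j),Z_j-Z(X_j)\rangle$. By \eqref{gapid}, $g_j=\Phi(Z_j)-d(\Lambda_j)\ge\Delta_j$. By induction and Proposition~\ref{pr:gap}, $Z_{22}\succeq I/\rho$ on every segment used. The Hessian of $\Phi$ there has norm at most $\rho^2$. With \eqref{curv}, this gives
\[
\Phi\big((1-t)Z_j+tZ(X_j)\big)\le\Phi(Z_j)-tg_j+t^2g_j/(2\alpha),\qquad 0\le t\le1 .
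\]
Taking $t=\alpha$ yields $0\le\Delta_{j+1}\le\Delta_j-\alpha g_j/2\le(1-\alpha/2)\Delta_j$. Taking $t=1$ yields $F(X_j)-d(\Lambda_j)\le g_j/(2\alpha)\le\Delta_j/\alpha^2$. Finally, $\Delta_0\le\Phi(Z_0)=\|B\|_F^2$.
\end{proof}

\subsection{Computational Complexity}
Subsection~\ref{sec:gap} concerns one particular convex problem. We now show that, unless ${\rm P}={\rm NP}$, no efficient method can weaken either inequality in \eqref{cond}. The \emph{ML task} is as follows: given rational $H,Y,\sigma_e^2,\sigma_\epsilon^2$ in binary and an integer $b$ in unary, find a rational $X$ with $F(X)\le\min F+2^{-b}$. The dimensions $M,N,L$ are part of the input.

\begin{theorem}\label{th:complex}
The ML task is solvable in polynomial time on the instances satisfying \eqref{cond}. It is NP-hard on the instances with $M=N+1$. It is also NP-hard on the instances with $m=L-1$, even when $H\T H$ is a multiple of the identity.
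\end{theorem}

\begin{proof}[Proof of polynomial solvability]
As noted in Subsection~\ref{sec:gap}, a small change in $C$ changes $F$ uniformly little. The gradient $\nabla F=2(XK-A\T R)S^{-1}$ is bounded by a polynomial in $\|A\|$, $\|B\|$ and $\|X\|$. So it suffices to know the data, the orthogonal changes of coordinates and the solution to polynomially many bits.

An SVD of $A$ with this backward accuracy is computable in polynomial time, for example by Jacobi's method \cite{GVL}. We may therefore assume that $A$ is a rational rectangular diagonal matrix with positive diagonal, and that $B$ is rational. If $M\le N$, then \eqref{witness} holds with $\bar X=A^\dagger B$.

If $M>N$, then $m\ge L$, and we may assume that the $L$ smallest diagonal entries of $A$ come first and have a common value $a$. We may also assume that the top $L\times L$ block $B_1$ of $B$ is invertible, since among any $L+1$ small multiples of $I$ at least one makes it so when added. Take $\bar X=[s(B_1\T)^{-1};0]$ with $2as=\|B\|_F^2$. Then
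\[
R(\bar X)\T R(\bar X)-\mu S(\bar X)=B\T B-2asI-a^2I\preceq0 .
\]

In both cases $\log\beta$ and $\log\rho$ are polynomially bounded, and $\beta,\rho$ may be replaced by rational upper bounds. By \eqref{gapid} and Proposition~\ref{pr:gap}, the solution $Z^\star$ is a projector, $Z^\star_{22}\succeq I/\rho$, and
\begin{equation}\label{growth}
\|Z-Z^\star\|_F^2\le2\beta\,[\Phi(Z)-\Phi(Z^\star)]\qquad(Z\in\cF).
\end{equation}
Add the constraint $Z_{22}\succeq I/(2\rho(N+L))$ to \eqref{P}. Within the hyperplane $\tr Z=L$, the feasible set is bounded and contains the ball of radius $1/(2(N+L))$ about $\frac L{N+L}I$. On this set, $\Phi$ and its gradient can be evaluated in polynomial time, and $\Phi$ has a Lipschitz constant of polynomial bit length. The ellipsoid method \cite[Ch.~4]{GLS} therefore finds a feasible $Z$ with $\Phi(Z)-\Phi(Z^\star)\le\zeta$ in time polynomial in the input length and $\log(1/\zeta)$. By \eqref{growth}, a polynomial value of $\log(1/\zeta)$ makes $Z_{12}Z_{22}^{-1}$ as accurate as required.
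\end{proof}

\begin{proof}[Proof of NP-hardness]
Let $\Omega$ be the adjacency matrix of a graph on $n$ vertices. The integer $\omega=\min_{s\in\{\pm1\}^n}s\T\Omega s$ determines the maximum cut, so computing it is NP-hard \cite{GJS}.

\emph{Step 1: Shu's construction.} This step follows \cite[Lemmas~3.1--3.3]{Shu}, and is repeated to fix the constants. Let $D_0=\diag(1,\dots,n)$ and $D=[D_0;0]\in\RR^{(n+1)\times n}$. For a unit vector $w\in\RR^{n+1}$, put $p=(w_1^2,\dots,w_n^2)$ and $T=D\T(I-ww\T)D$. Over the $n\times(n+1)$ matrices $X$ with $XX\T=I$ and $Xw=0$, the maximum of $\tr(DX)$ is $\tr T^{1/2}$. The identity $\int_0^\infty\log(1+a^2/u^2)\,du=\pi a$ for $a\ge0$ and the matrix determinant lemma show that this maximum equals
\[
\varphi(p)=\tr D_0+\frac1\pi\int_0^\infty\log\Big(1-\sum_{i=1}^n\frac{i^2p_i}{u^2+i^2}\Big)du .
\]
Let $p^*=\mathbf1/(n+1)$ and $g=\nabla\varphi(p^*)$. The logarithm is $1$-strongly concave on $(0,1]$, so
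\begin{gather*}
\varphi(p)\le\varphi(p^*)+g\T(p-p^*)-(p-p^*)\T\Gamma(p-p^*),\\
\Gamma_{ij}=\frac1{2\pi}\int_0^\infty\frac{i^2j^2\,du}{(u^2+i^2)(u^2+j^2)}=\frac{ij}{4(i+j)} .
\end{gather*}
As the Gram matrix of linearly independent functions, $\Gamma$ satisfies $\Gamma\succeq\kappa I$ with the rational number $\kappa=1/\tr\Gamma^{-1}>0$.

With $T_*=D_0(I-\mathbf1\mathbf1\T/(n+1))D_0$, one has $\varphi(p^*)=\tr T_*^{1/2}$ and $g=-\frac12D_0T_*^{-1/2}D_0\mathbf1$. The spectrum of $T_*$ lies in $[1/(n+1),n^2]$. So the binomial series in $I-T_*/n^2$ computes $g$ and $c=g\T p^*-\varphi(p^*)$ to polynomially many bits in polynomial time.

Set $\eta=\kappa/(10n^2(n+1)^2)$, $\theta=\eta/(n+1)$ and $J_*=\diag(\diag(g)+\eta\Omega,\,0)$. Let $s\in\{\pm1\}^n$ be a sign vector of $(w_1,\dots,w_n)$, and put $r=\|p-p^*\|$. Since $|w_i-s_i/\sqrt{n+1}|\le\sqrt{n+1}\,|p_i-p_i^*|$ and $\|\Omega\|\le n$,
\[
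w\T J_*w-\varphi(p)\ge c+\theta s\T\Omega s+\kappa r^2-2\eta n\sqrt{n+1}\,r\ge c+\theta\omega-\theta/10 .
\]
The value $c+\theta\omega$ is attained with $p=p^*$. Compute a rational symmetric $J$ with $\|J-J_*\|\le\theta/10$, and define
\[
\psi=\min\{w\T Jw-\tr(DX):\ XX\T=I,\ Xw=0,\ \|w\|=1\}.
\]
Then
\begin{equation}\label{psi}
|\psi-c-\theta\omega|\le\theta/5 .
\end{equation}

\emph{Step 2: two families of instances.} Take $N=n$, $L=n+1$ and $\sigma_e^2=\sigma_\epsilon^2=1/(2M)$, so that $C=2[H,-Y]\T[H,-Y]$. For a rational $h>0$ and $\varepsilon=h^2$, consider
\begin{align*}
\text{(I)}\quad&H=\varepsilon D,&&Y=I+\varepsilon J,&&M=n+1;\\
\text{(II)}\quad&H=[hI_n;0],&&Y=[hD\T;\ I+\varepsilon J'],&&M=2n+1,
\end{align*}
where $J'=J-DD\T/2$. Family (I) has $M=N+1$. Family (II) has $H\T H=\varepsilon I$ and $m=L-1$. In both,
\[
C=\diag(0,2I)+\varepsilon C_1+\varepsilon^2C_2,\qquad
C_1=2\begin{bmatrix}\chi I&-D\T\\-D&2J\end{bmatrix},\qquad C_2\succeq0 .
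\]
Here $\chi=0$ and $C_2=2[D,-J]\T[D,-J]$ in (I), while $\chi=1$ and $C_2=\diag(0,2J'^2)$ in (II).

If $XX\T=I$ and $w$ is a unit vector in $\ker X$, then
\begin{equation}\label{first}
Z(X)=\frac12\begin{bmatrix}I&X\\X\T&I+ww\T\end{bmatrix},\quad
\langle C_1,Z(X)\rangle=c_1+2\big[w\T Jw-\tr(DX)\big],
\end{equation}
with $c_1=2\tr J+\chi n$.

\emph{Step 3: the likelihood enforces orthogonality.} Let $X$ be arbitrary, with singular values $\tan\vartheta_j$, $\vartheta_j\in[0,\pi/2)$, $j=1,\dots,n$. Obtain $X'$ by replacing all of them by $1$, and put $r'=\|Z(X)-Z(X')\|_F$. In each plane spanned by a left and a right singular vector with the same index, the two projectors have rank one and their ranges make the angle $|\vartheta_j-\pi/4|$. They agree on the remaining direction. Hence
\[
r'^2=\sum_j2\sin^2(\vartheta_j-\pi/4)=\sum_j(1-\sin2\vartheta_j)\le\sum_j\cos^22\vartheta_j .
\]
Put $u_j=1+\cos2\vartheta_j\in(0,2]$ and $c_0=2+n(1+\log2)$. Since $u-1-\log u\ge(u-1)^2/4$ on $(0,2]$,
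\[
2\tr S^{-1}+\log\det S=c_0+\sum_j(u_j-1-\log u_j)\ge c_0+r'^2/4 .
\]
Applying \eqref{first} to $X'$ now gives
\begin{align*}
F(X)&\ge c_0+r'^2/4+\varepsilon(c_1+2\psi)-\varepsilon\|C_1\|_Fr'\\
&\ge c_0+\varepsilon(c_1+2\psi)-\varepsilon^2\|C_1\|_F^2 .
\end{align*}
On the other hand, a minimizer in the definition of $\psi$ has $F(X)\le c_0+\varepsilon(c_1+2\psi)+\varepsilon^2\tr C_2$.

Choose $h$ so that $\varepsilon(\|C_1\|_F^2+\tr C_2)\le\theta/5$, and $b$ so that $2^{-b}\le\varepsilon\theta/5$. The instance can be built in polynomial time. By \eqref{psi}, any answer $X$ to the ML task satisfies
\[
\left|\frac{F(X)-c_0-\varepsilon(c_1+2c)}{2\varepsilon\theta}-\omega\right|\le\frac15+\frac1{10}+\frac1{10}=\frac25 .
\]
Evaluating the fraction to within $1/20$ and rounding gives $\omega$.
\end{proof}

The reduction uses growing $L$ and an exponentially small tolerance. It makes no claim for fixed $L$ or for coarse approximation.

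\section{Examples and Statistical Evaluation}
This section gives two examples that can be checked by hand, and then bounds the probability that \eqref{P} is exact. No simulation is involved.

\subsection{Examples for the Two Cases}
\subsubsection{Example 1 where $M=N=L=2$}
Let
\[
A=\frac15\begin{bmatrix}3&1\\4&3\end{bmatrix},\qquad
B=\frac15\begin{bmatrix}8&4\\4&12\end{bmatrix},\qquad
X=\begin{bmatrix}1&1\\0&1\end{bmatrix}.
\]
Then $R=I\preceq S$ and $A\T=X(I-S^{-1})$. By \eqref{cert}, $X$ is an ML estimate, with $F(X)=1+\log5$. It is the only one, by Proposition~\ref{pr:gap}. Its first column violates the equation in \eqref{cert} for the corresponding problem with $L=1$. So applying GRV-ML to each column does not give the ML estimate.

\subsubsection{Example 2 where $M=3$ and $N=L=2$}
Let $A=[0,e_2]$ and $B=\frac32[e_1,e_3]$. This is the first construction of Subsection~\ref{sec:gap}, with $m=1$ and $\tau=1/4$. The unique solution of \eqref{P} is $\diag(1,0,\frac12,\frac12)$. Thus one extra row can already destroy exactness.

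\subsection{Statistical Evaluation in Overdetermined Settings}
The probability bounds rest on a test that needs only a ridge estimate.

\begin{proposition}\label{pr:ridge}
Let $\tau<\mu$ and $X_\tau=(A\T A-\tau I)^{-1}A\T B$. If
\begin{equation}\label{ridge}
R(X_\tau)\T R(X_\tau)\prec(1+\tau)S(X_\tau),
\end{equation}
then \eqref{P} has a unique solution, and it is a projector.
\end{proposition}
\begin{proof}
Let $Z$ minimize $\Phi(Z)-\tau\tr Z$ over $0\preceq Z\preceq I$, with no trace constraint, and put $\Lambda=Z_{22}^{-1}$. Then $Z$ minimizes $\langle G(\Lambda)-\tau I,\cdot\rangle$ over this set. Hence $Z=P_-+Q$ with $0\preceq Q\preceq P_0$.

By \eqref{interlace}, $P_-+P_0$ has rank at most $L$, whereas $Z_{22}$ has rank $L$. So $Z$ has rank $L$ and the same range as $P_-+P_0$. It follows that $Z=[X;I]\Lambda^{-1}[X;I]\T$ with $X=Z_{12}\Lambda$, and $Z\preceq I$ gives $S(X)\preceq\Lambda$.

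Suppose that $Gz=\tau z$ for some $z=(x,v)\ne0$. Then $x=Xv$, so $v\T\Lambda v\ge\|z\|^2$. The upper block of $Gz=\tau z$ gives $x=X_\tau v$. Therefore
\[
0=z\T(G-\tau I)z\le\|Bv-Ax\|^2-(1+\tau)\|z\|^2<0
\]
by \eqref{ridge}, a contradiction. Thus $P_0=0$ and $Z=P_-$ has rank $L$. Proposition~\ref{pr:dual} shows that it is the only solution of \eqref{P}.
\end{proof}

\begin{theorem}\label{th:random}
Let $Y$ follow \eqref{model} with any fixed signal and any positive variances. For $t>0$, put $q=(\sqrt L+t)^2$ and $\delta=\sqrt{q/M}$. Assume one of the following:
\begin{itemize}
\item[(a)] $\mu\ge7\delta+2\delta^2$;
\item[(b)] $\mu>0$ and $k\mu/a_k\ge20q$ for some $k\le N$;
\item[(c)] $N\ge256q$, and $H$ has i.i.d.\ zero-mean Gaussian entries of any positive variance, independent of $E$ and $W$.
\end{itemize}
Then, with probability at least $1-5e^{-t^2/2}$, problem \eqref{P} is exact and has a unique solution.
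\end{theorem}

Condition (b) is a soft form of $m\ge L$: it asks that many eigenvalues be comparable to the smallest one. Conditions (b) and (c) do not involve the noise levels. For $L\le N/1024$, taking $t=\sqrt N/32$ in (c) gives a failure probability of at most $5e^{-N/2048}$ for every $M$, including $M=N+1$.

\begin{proof}
We use the following bounds \cite[Thm.~II.13]{DS}. The largest singular value of an $n\times L$ standard Gaussian matrix is at most $\sqrt n+\sqrt q$. If $n\ge L$, the smallest is at least $\sqrt n-\sqrt q$. Each bound fails with probability at most $e^{-t^2/2}$.

Let $X^\circ$ be the rescaled true signal and $S^\circ=S(X^\circ)$. Then $B=AX^\circ+\Xi(S^\circ)^{1/2}$, where $\Xi$ has i.i.d.\ zero-mean Gaussian entries of variance $1/M$. For $v$ with $v\T S^\circ v=1$, put
\[
x^\circ=X^\circ v,\qquad r=\Xi(S^\circ)^{1/2}v,\qquad x=X_\tau v .
\]
By Proposition~\ref{pr:ridge}, it suffices to show that, for all such $v$,
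\[
\nu:=\|Bv-Ax\|^2-(1+\tau)(\|v\|^2+\|x\|^2)<0 .
\]

\emph{Parts (a) and (b).} Take $\tau=\mu/2$ and $\Psi=(A\T A-\tau I)^{-1}$. Then $x=x^\circ+e$ with $e=\tau\Psi x^\circ+\Psi A\T r$. The vector $x$ minimizes $\|Bv-Ax\|^2-\tau\|x\|^2$. Comparing it with $x^\circ$, and using $\|v\|^2+\|x^\circ\|^2=1$, gives
\[
\nu\le\|r\|^2-1-\tau-2e\T x^\circ-\|e\|^2 .
\]
Let $\Pi_1$ project onto the range of $A\Psi X^\circ$, a fixed space of dimension at most $L$. Since $\Psi A\T A\Psi\preceq2\Psi$,
\[
2e\T x^\circ\ge\tau\|A\Psi x^\circ\|^2-2\|A\Psi x^\circ\|\,\|\Pi_1r\|\ge-\|\Pi_1r\|^2/\tau .
\]
Outside two exceptional events, $\|\Xi\|\le1+\delta$ and $\|\Pi_1\Xi\|\le2\delta$. Then
\begin{equation}\label{nu}
\nu\le2\delta+\delta^2-\mu/2+8\delta^2/\mu-\|e\|^2 .
\end{equation}
Under (a), this is at most $(2-\frac72+\frac87)\delta<0$.

Under (b), $M\ge N\ge k\ge20q$. Within the span of the $k$ lowest eigenvectors of $A\T A$, choose a subspace $\mathcal U$ of dimension $k-L$ orthogonal to the range of $\Psi X^\circ$. For $u\in\mathcal U$, one has $u\T e=(A\Psi u)\T r$ and $\|A\Psi u\|^2\ge\|u\|^2/a_k$. Let $\Pi_2$ project onto $A\Psi\mathcal U$. Choosing $u$ with $A\Psi u=\Pi_2r$ shows that $\|e\|^2\ge\|\Pi_2r\|^2/a_k$. Outside a third exceptional event, and because $L\le q\le k/20$,
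\[
\|e\|^2\ge\frac{(\sqrt{k-L}-\sqrt q)^2}{Ma_k}\ge\frac{(\sqrt{19}-1)^2k}{20Ma_k}\ge\frac{11\delta^2}\mu .
\]
Now \eqref{nu} gives $\nu\le2\delta+\delta^2-\mu/2-3\delta^2/\mu\le\delta(2+\delta-\sqrt6)$. This is negative, since $\delta\le1/\sqrt{20}$.

\emph{Part (c).} If $M\le N$, then $H$ has full row rank almost surely, and Proposition~\ref{pr:gap} applies.

If $M\ge4N$, apply the Gaussian bounds to $H$, with $N$ in place of $L$. As $t\le\sqrt N/16$, outside two exceptional events
\[
\sqrt{\frac{a_N}\mu}\le\frac{\sqrt M+\sqrt N+t}{\sqrt M-\sqrt N-t}\le\frac{49}{15}.
\]
Since $256(15/49)^2>20$, condition (b) holds with $k=N$. Conditioning on $H$ gives five exceptional events in total.

If $N<M<4N$, then $\mu>0$ almost surely, and we take $\tau=0$. Then $x=x^\circ+A^\dagger r$, and $Bv-Ax$ is the projection of $r$ onto the $(M-N)$-dimensional space $\ker A\T$. Outside one exceptional event,
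\[
\|Bv-Ax\|^2\le(\sqrt{1-N/M}+\delta)^2\le(\sqrt3/2+1/16)^2<0.87 .
\]
The law of $A$ is invariant under orthogonal transformations from the right. So the range of $A^\dagger\Xi$ is a uniformly distributed $L$-dimensional subspace of $\RR^N$, with the same law as the range of an $N\times L$ standard Gaussian matrix. Let $\Pi$ project onto the range of $X^\circ$. Outside two more exceptional events, every $\xi$ in this random subspace satisfies
\[
\|\Pi\xi\|\le\frac{2\sqrt q}{\sqrt N-\sqrt q}\|\xi\|\le\frac2{15}\|\xi\| .
\]
Taking $\xi=A^\dagger r$ gives $\|x\|^2\ge(1-4/225)\|x^\circ\|^2$. Hence $\|v\|^2+\|x\|^2>0.98$, and $\nu<0$.
\end{proof}

\section{Conclusion}
The convexity and strong duality of ML estimation under Gaussian model uncertainty have been extended from one measurement vector to $L$ vectors. The lifted problem is exact for all observations precisely when $M\le N$ or the smallest eigenvalue of $H\T H$ has multiplicity at least $L$. In that case the estimate can be computed in polynomial time and certified by \eqref{cert}. Weakening either inequality by one makes the problem NP-hard. For data generated by the model, the lifted problem nevertheless remains exact with high probability under each condition of Theorem~\ref{th:random}.

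\end{document}
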